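# A Classification of Finite-Action Linear Partial Monitoring Games with Gradual Variations

Claude

*Autonomous unpublished manuscript*

## Abstract

Chiang et al. (2012) showed that a player who sees every loss can achieve regret of order $\sqrt D$, where the deviation $D$ adds up the squared changes from one round to the next. We determine what becomes of this bound under arbitrary linear feedback, for games with finitely many actions, affine losses and a compact convex set of outcomes. Against an oblivious adversary, for large $T$ and $1\le D\le T$, the minimax expected regret over $T$ rounds is one of

$$0,\qquad \sqrt D,\qquad \sqrt D+\ln T,\qquad D^{1/9}T^{5/9},\qquad T,$$

up to constant factors that depend on the game. Observability conditions on the feedback decide which rate holds. One meta algorithm attains the three intermediate rates without knowing $D$, and the classification extends to independent random outcomes. For strongly observable feedback graphs with $K$ actions and independence number $\alpha$, a variant achieves regret $\tilde O(\sqrt{\alpha D_\infty}+K^2)$, given a bound $D_\infty$ on the max-norm deviation.

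**Keywords:** Online Learning, Regret, Partial Monitoring, Deviation, Feedback Graphs.

## 1. Introduction

We consider a repeated game in which the player may see only part of what happens. In round $t$ the player picks an action $a_t$ and the environment supplies an outcome $y_t$ from a convex set. The player suffers the loss $\ell_{a_t}(y_t)$ and observes a linear image $S_{a_t}y_t$ of the outcome. Expert advice, multi-armed bandits, linear bandits on polytopes, feedback graphs and prediction with paid observations all have this form.

When the outcomes are arbitrary, such games are well understood. The classification theorem of partial monitoring says that the minimax regret of a finite game is of order $0$, $\sqrt T$, $T^{2/3}$ or $T$ (Bartók et al., 2014; Lattimore and Szepesvári, 2019). Kirschner et al. (2020) found the same four rates, up to logarithms, for stochastic games with linear feedback.

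Many environments change slowly. Building on the variation bounds of Hazan and Kale (2008), Chiang et al. (2012) measured this by the deviation $D=\sum_t\|y_t-y_{t-1}\|^2$ and showed that, with full information, $D$ can replace $T$ in the regret. Progress under partial feedback has come one model at a time. Chiang et al. (2013) treated two-point feedback. Wei and Luo (2018) and Bubeck et al. (2019) obtained bandit bounds in terms of unsquared changes and left the squared case open. Yu et al. (2026) gave a bound for linear bandits on boxes, and Zhang (2026) resolved the squared case for multi-armed bandits up to logarithms. For games in which information is costly, Mitra and Gopalan (2020) gave bounds in terms of the variation around a fixed mean. That variation can be of order $T$ when $D$ is constant.

To our knowledge, two general questions have remained open. Which feedback lets the deviation replace the horizon? When it cannot, how much does gradual change help?

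We answer both for all games with finitely many actions, affine losses, linear feedback and a compact convex outcome set. The adversary is oblivious and the regret is in expectation. There are five classes, and we find the rate of each up to game-dependent constants (Theorem 3).

- Every game with worst-case regret $O(\sqrt T)$ has regret $O(\sqrt D+\ln T)$. These games split in two. The logarithm can be removed exactly when each action, together with its duplicates, reveals how it compares with its neighbors.
- Every game with worst-case regret $\Theta(T^{2/3})$ has regret $\Theta(D^{1/9}T^{5/9})$. Gradual change helps in all of these games, but even $D=1$ costs more than $\sqrt T$.
- The games with zero or linear regret are unaffected.

The theorem also allows independent random outcomes, as in the model of Sachs et al. (2022). For strongly observable feedback graphs we further obtain the optimal dependence on the independence number, up to logarithms and an additive term (Theorem 17).

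The upper bounds come from one idea. Under partial feedback, the gap between two actions is measured only occasionally. The usual analysis then pays for the square of each measurement, even if the gap never changes. We measure the gap twice, in the two halves of a block, and obtain $\hat g_1$ and $\hat g_2$. During the second half we lean toward the action that looked better, by an amount proportional to $\hat g_1$. In expectation this earns a multiple of

$$4\hat g_1\hat g_2=(\hat g_1+\hat g_2)^2-(\hat g_1-\hat g_2)^2. \tag{1}$$

The first square cancels the cost of estimation, and the second is controlled by the deviation. When measurements are expensive, the player must lean for a long time to recover that cost, which leads to the exponents $1/9$ and $5/9$. The matching lower bound uses spikes in the losses that are just too rare to be worth looking for.

Leaning is an enlarged form of the extra step of Chiang et al. (2012). Bubeck et al. (2019) used a related bias, toward the last arm played, to cancel a variance term in bandits. We combine pairwise comparisons through a stationary distribution, following Blum and Mansour (2007) and Foster and Rakhlin (2012). Our regularizer is the hybrid of Bubeck et al. (2018).

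## 2. Preliminaries

A *game* consists of actions $[K]=\{1,\dots,K\}$, a compact convex set $\mathcal Y\subset\mathbb R^d$, affine losses $\ell_a:\mathcal Y\to[0,1]$ and linear feedback maps $S_a$. We write $\|\cdot\|$ for the Euclidean norm. By passing to the affine hull and rescaling, we assume that $\mathcal Y$ has nonempty interior and diameter at most $1$. The player knows the game and the horizon $T$.

The outcomes $y_1,\dots,y_T\in\mathcal Y$ are independent, and their distributions are fixed in advance. With $\mu_t=\mathbb Ey_t$, the environment has *deviation* at most $D$ and *variance* at most $V$ if

$$\sum_{t=2}^T\|\mu_t-\mu_{t-1}\|^2\le D,\qquad \sum_{t=1}^T\mathbb E\|y_t-\mu_t\|^2\le V.$$

The case $V=0$ is that of an arbitrary fixed sequence. The *regret* is

$$\max_{c\in[K]}\ \mathbb E\sum_{t=1}^T\bigl(\ell_{a_t}(y_t)-\ell_c(y_t)\bigr).$$

Throughout, $1\le D\le T$, $0\le V\le T$, and $T$ is sufficiently large. Hidden constants depend only on the game, except in Theorem 17, where they are absolute.

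**Definition 1** *The cell $C_a$ is the set of $y\in\mathcal Y$ at which action $a$ has minimum loss. The duplicates of $a$ are the actions with the same loss function, including $a$ itself. Among the actions whose cells have nonempty interior, choose one from each set of duplicates, and call the resulting set $\mathcal A$. Distinct $a,b\in\mathcal A$ are neighbors if $C_a\cap C_b$ has dimension $d-1$.*

The cells of $\mathcal A$ cover $\mathcal Y$. Let $E$ be the set of ordered pairs of neighbors. For $e=(a,b)\in E$, let $g_e=\ell_a-\ell_b$, and let $N_e$ be the set of actions whose loss function is a convex combination of $\ell_a$ and $\ell_b$. We call $g_e$ *observable from* $M\subseteq[K]$ if it can be written as

$$g_e(y)=u_{e,0}+\sum_{c\in M}\langle u_{e,c},S_cy\rangle. \tag{2}$$

**Definition 2** *A game is trivial if $|\mathcal A|=1$. It is self-observable, locally observable or globally observable if, for every $e=(a,b)\in E$, the function $g_e$ is observable from the duplicates of $a$, from $N_e$ or from $[K]$, respectively.*

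Each of these three conditions implies the next, and the last two are standard. Our main result is the following.

**Theorem 3** *For every game, the minimax regret over environments with deviation at most $D$ and variance at most $V$ is as follows. The upper bounds require no knowledge of $D$ or $V$.*

| Game | Minimax regret |
|---|---|
| trivial | $0$ |
| self-observable, not trivial | $\Theta(\sqrt{D+V})$ |
| locally observable, not self-observable | $\Theta(\sqrt{D+V}+\ln T)$ |
| globally but not locally observable | $\Theta(D^{1/9}T^{5/9}+(VT)^{1/3})$ |
| not globally observable | $\Theta(T)$ |

We need three facts, all proved in Appendix A. The first reduces regret to comparisons between neighbors.

**Lemma 4** *There are $\Lambda\ge1$ and numbers $\lambda_e^c\in[0,\Lambda]$ such that, for all $a\in\mathcal A$, $c\in[K]$ and $y\in\mathcal Y$,*

$$\ell_a(y)-\ell_c(y)\le\sum_{b:\,(a,b)\in E}\lambda^c_{(a,b)}\,g_{(a,b)}(y).$$

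The second supplies the outcomes used in our lower bounds.

**Lemma 5** *Suppose that $e=(a,b)\in E$ and $g_e$ is not observable from $M$, which always holds for $M=\emptyset$. Let $\tilde\ell_c=\ell_c-(\ell_a+\ell_b)/2$. There are a point $y_0$, a vector $v$ with $\|v\|\le1/3$ and $S_cv=0$ for all $c\in M$, and $\kappa>0$, with the following property. For $|\xi|\le1$, the point $y=y_0+\xi v$ lies in $\mathcal Y$, and*

$$\tilde\ell_c(y)=\kappa\sigma_c\xi\quad(c\in N_e),\qquad \tilde\ell_c(y)\ge2\kappa\quad(c\notin N_e).$$

*Here $\sigma_c\in[-1,1]$, $\sigma_b=-1$, and $\sigma_c=1$ exactly for the duplicates of $a$.*

The third is a standard stability bound. For $\eta>0$ and $\nu\ge0$, let

$$\mathcal R(q)=\frac{q\ln q}{\eta}+\nu\ln\frac1q,\qquad h(q)=\min\{\eta q,\ q^2/\nu\},$$

with $h(q)=\eta q$ when $\nu=0$.

**Proposition 6** *Let $\Omega\subseteq(0,1]^n$ be convex, let $\Phi(X)=\sup_{x\in\Omega}\bigl(\langle x,X\rangle-\sum_i\mathcal R(x_i)\bigr)$, and let $q$ attain the supremum at $X$. If $|z_i|h(q_i)\le q_i/4$ for all $i$, then*

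$$\Phi(X+z)\le\Phi(X)+\langle q,z\rangle+2\sum_ih(q_i)z_i^2.$$

## 3. Meta Algorithm

For each $e\in E$, fix a set $M_e$ from which $g_e$ is observable. Also fix a *probe list* of $m=2K$ plays that contains a designated entry for each $c\in M_e$. The remaining entries may be randomized.

To *probe* $e$ in an interval, assign the entries of the list to distinct rounds of the interval uniformly at random. If the designated entry for $c$ falls in round $t(c)$, the probe returns

$$\hat g=u_{e,0}+\sum_{c\in M_e}\langle u_{e,c},S_cy_{t(c)}\rangle.$$

By (2), the mean of $\hat g$ is the average of $g_e(\mu_t)$ over the interval. Let $B\ge1$ bound both $|\hat g|$ and $\sum_c\|S_c^\top u_{e,c}\|$, for all $e$ and all outcomes.

The parameters of the algorithm are $\eta$, $\nu$, an integer $\tau\ge2m$, and functions $\gamma:(0,1]\to(0,1/K]$ and $\beta:(0,1]\to(0,1]$. We require that

$$\frac{\beta(q)\gamma(q)}q\ \text{ is constant},\qquad 32\Lambda B\tau\,h(q)\le\beta(q)\gamma(q)^2\ \text{ for all }q. \tag{3}$$

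**Algorithm 1** (Meta algorithm). Start with $X_e=0$ for all $e\in E$. In each block of $2\tau$ rounds, do the following.

1. For each $e$, let $q_e$ maximize $qX_e-\mathcal R(q)$ over $(0,1]$. Put $\gamma_e=\gamma(q_e)$, $\beta_e=\beta(q_e)$ and $w_e=\tau^2h(q_e)/\gamma_e^2$.
2. Let $\pi$ be a stationary distribution of the continuous-time Markov chain on $\mathcal A$ with rates $q_e$. Draw a *base action* $a\sim\pi$.
3. Select at most one pair $e=(a,b)\in E$, each with probability $\gamma_e$. If none is selected, play $a$ throughout the block and skip the remaining steps.
4. In the first half, probe $e$ to obtain $\hat g_1$, and play $a$ in the other rounds.
5. In the second half, probe $e$ to obtain $\hat g_2$. In each of the other rounds, play $b$ with probability
$$\theta=\frac{\beta_e}2+\frac{8\Lambda w_e\hat g_1}{\tau-m},$$
and play $a$ otherwise.
6. Add $z=\tau(\hat g_1+\hat g_2)/\gamma_e$ to $X_e$.

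In a final incomplete block, play arbitrarily.

By (3), the second term of $\theta$ has absolute value at most $\beta_e/2$, so $\theta\in[0,1]$. The constant in (3) is at most $1$, so $|z|h(q_e)\le\beta_e\gamma_e/16\le q_e/4$ and Proposition 6 applies.

Write $\pi_e=\pi(a)$ for $e=(a,b)$. By stationarity, the flow into each action equals the flow out of it. Hence

$$\sum_{e\in E}\pi_eq_e\,g_e(y)=0\qquad\text{for every }y. \tag{4}$$

For block $j$, let $W_j=2\Lambda w_e(\hat g_1-\hat g_2)^2$ if a pair $e$ is selected, and $W_j=0$ otherwise. The player can compute $W_j$. Let $P_j$ be the expected excess loss of the probe rounds over the base action, conditioned on everything before the block.

**Lemma 7** *Suppose that (3) holds and the algorithm is stopped after $J$ complete blocks, where $J$ is a stopping time. Its expected regret on these blocks, against any fixed action, is at most*

$$\Lambda K^2\Bigl(\frac1\eta+\nu\ln T+1\Bigr)+\mathbb E\sum_{j\le J}(W_j+P_j).$$

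**Proof** Whether a block is played is decided before it starts, so we may add up conditional expectations block by block. In a given block, let $g_{e,1}$ and $g_{e,2}$ be the averages of $g_e(\mu_t)$ over the two halves. Given the past and the selection of $e$, the variables $\hat g_1$ and $\hat g_2$ are independent with these means. Thus $X_e$ has conditional mean increment $\pi_e\tau(g_{e,1}+g_{e,2})$.

Below, $X_e$ denotes the final value, $\sum'$ runs over the blocks in which a pair is selected, and $\Phi$ is as in Proposition 6 with $\Omega=(0,1]$.

First, by Lemma 4, the base actions have expected regret at most $\sum_e\lambda_e^c\,\mathbb EX_e$ against action $c$. Let $x_e=\max\{\lambda_e^c/\Lambda,1/T\}$. Since $|\mathbb EX_e|\le T$ and $\mathcal R(x_e)\le\nu\ln T$,

$$\lambda_e^c\,\mathbb EX_e\le\Lambda(x_e\mathbb EX_e+1)\le\Lambda\bigl(\mathbb E\Phi(X_e)+\nu\ln T+1\bigr). \tag{5}$$

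Second, an update increases $\Phi(X_e)$ by at most $q_ez+2w_e(\hat g_1+\hat g_2)^2$. By (4), the linear term has conditional mean zero when averaged over the selection of $e$. Since $\Phi(0)\le1/\eta$,

$$\sum_e\mathbb E\Phi(X_e)\le\frac{K^2}\eta+2\,\mathbb E\sum\nolimits' w_e(\hat g_1+\hat g_2)^2. \tag{6}$$

Third, the conditional expected loss of the actual plays in a block exceeds that of the base action by

$$P_j-\frac{\tau-m}2\sum_e\pi_e\gamma_e\beta_e\,g_{e,2}-8\Lambda\sum_e\pi_e\gamma_ew_e\,g_{e,1}g_{e,2}.$$

The middle term vanishes by (3) and (4). Over all blocks, the last term contributes $-8\Lambda\,\mathbb E\sum'w_e\hat g_1\hat g_2$. Combining this with (5) and (6), and applying (1), gives the lemma. ∎

The next lemma brings in the deviation.

**Lemma 8** *Under (3), we have $W_j\le B\tau/4$ and*

$$\mathbb E\sum_jW_j\le2\Lambda B^2K\Bigl(\sup_q\frac{\tau^2h(q)}{\gamma(q)}\Bigr)\Bigl(2\tau D+\frac V\tau\Bigr).$$

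Because $W_j$ is observed, the parameters can be tuned by restarts. In the following lemma, $R_*$ is the unknown target rate and $R$ is a guess for it.

**Lemma 9** *Let $1\le R_0\le R_1$ be known, with $R_0\le R_*\le3R_1$. Suppose that each $R\in[R_0,R_1]$ determines parameters satisfying (3) such that, for a run started in any round:*

1. *$\tau+1/\eta+\nu\ln T=O(R)$, and every partial sum of the $P_j$ is at most $O(R)$;*
2. *$\mathbb E\sum_jW_j=O(R_*^2/R)$ whenever $R\ge R_*/3$.*

*Then regret $O(R_*)$ is achievable without knowing $R_*$.*

Lemmas 8 and 9 are proved in Appendix B. It remains to choose the probe lists and parameters for each class.

## 4. Locally Observable Games

In this section, probes can be arranged to cost nothing on average, so blocks of constant length suffice. For a guess $R\ge1$ we take

$$\tau=2m,\qquad c_0=32\Lambda B\tau K^2,\qquad\eta=\frac1{c_0R}.$$

### 4.1. Self-Observable Games

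For $e=(a,b)$, let $M_e$ be the duplicates of $a$, and fill the rest of the probe list with $a$. We choose

- $\gamma(q)=1/K$, $\beta(q)=q$ and $\nu=0$.

**Theorem 10** *In a self-observable game, regret $O(\sqrt{D+V})$ is achievable without knowing $D$ or $V$.*

**Proof** Condition (3) holds because $\eta\le1/c_0$. Every probe entry has the loss of the base action, so $P_j=0$. Since $h(q)/\gamma(q)\le K\eta$, Lemma 8 gives $\mathbb E\sum_jW_j=O((D+V)/R)$. Apply Lemma 9 with $R_*=\sqrt{D+V}$, $R_0=1$ and $R_1=\sqrt T$. ∎

### 4.2. General Locally Observable Games

Now let $M_e=N_e$. The first $K$ entries of the probe list are the actions of $N_e$, padded with copies of $a$. Each has loss $(1-\rho)\ell_a+\rho\ell_b$ for some $\rho\in[0,1]$. We give it a partner entry that plays $a$ with probability $\rho$ and $b$ otherwise. The whole list then has expected loss $K(\ell_a+\ell_b)=m\ell_a-Kg_e$. We choose

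- $\gamma(q)=q/K$, $\beta(q)=1$ and $\nu=c_0$.

**Theorem 11** *In a locally observable game, regret $O(\sqrt{D+V}+\ln T)$ is achievable without knowing $D$ or $V$.*

**Proof** Condition (3) holds because $h(q)\le q^2/c_0$. By (4),

$$P_j=-\sum_e\pi_eq_e(g_{e,1}+g_{e,2})=0.$$

Again $h(q)/\gamma(q)\le K\eta$, so $\mathbb E\sum_jW_j=O((D+V)/R)$. Apply Lemma 9 with $R_*=\sqrt{D+V}+\ln T$, $R_0=\ln T$ and $R_1=\sqrt T$. ∎

Both theorems are tight, by the following lemma, which is proved in Appendix C.

**Lemma 12** *A nontrivial game has minimax regret $\Omega(\sqrt{D+V})$. A game that is not self-observable has minimax regret $\Omega(\ln T)$, even for $D=1$ and $V=0$.*

Theorem 11 also applies to classical partial monitoring, which has finitely many outcomes and arbitrary feedback symbols.

**Corollary 13** *A classical finite partial monitoring game has worst-case regret $O(\sqrt T)$ if and only if, for all $n$, it admits regret $O(\sqrt n+\ln T)$ on fixed outcome sequences that change at most $n$ times.*

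**Proof** For one direction, take $n=T$. For the other, the classical classification shows that the game is trivial or locally observable (Lattimore and Szepesvári, 2019, Theorem 1). Identify the outcomes with the vertices of a simplex, and let $S_a$ map each vertex to the indicator vector of its feedback symbol. Classical local observability then coincides with Definition 2. After rescaling, $n$ changes give deviation at most $n$, and Theorem 11 applies. ∎

## 5. Globally Observable Games

Here $M_e=[K]$, and the probe list is padded arbitrarily. A probe may cost a constant, so we probe rarely and lean for a long time. For a guess $R\in[T^{5/9},T^{2/3}]$ we choose

- $\tau=2m\lceil T^2/R^3\rceil$, $\ \gamma(q)=\gamma=T/(KR^2)$, $\ \beta(q)=q$, $\ \nu=0$ and $\eta=\gamma^2/(32\Lambda B\tau)$.

**Theorem 14** *In a globally observable game, regret $O(D^{1/9}T^{5/9}+(VT)^{1/3})$ is achievable without knowing $D$ or $V$.*

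**Proof** Since $R^2\ge T$, we have $\gamma\le1/K$, and (3) holds by the choice of $\eta$. In the given range, $\tau=\Theta(T^2/R^3)=O(R)$ and $1/\eta=O(\tau/\gamma^2)=O(R)$. Each block has $P_j\le2mK\gamma$, so the probes cost at most $O(\gamma T/\tau)=O(R)$ in total. Lemma 8 gives

$$\mathbb E\sum_jW_j=O\bigl(\gamma\tau^2D+\gamma V\bigr)=O\Bigl(\frac{T^5D}{R^8}+\frac{TV}{R^2}\Bigr).$$

Let $R_*=D^{1/9}T^{5/9}+(VT)^{1/3}$. The last bound is $O(R_*^9/R^8+R_*^3/R^2)$, which is $O(R_*^2/R)$ for $R\ge R_*/3$. Apply Lemma 9 with $R_0=T^{5/9}$ and $R_1=T^{2/3}$. ∎

This rate is necessary in every game that is not locally observable, as we prove in Appendix D.

**Theorem 15** *A game that is not locally observable has minimax regret $\Omega(D^{1/9}T^{5/9}+(VT)^{1/3})$. A game that is not globally observable has minimax regret $\Omega(T)$.*

In a trivial game, one action is optimal at every outcome. In any game, the regret is at most $T$. Theorem 3 therefore follows from Theorems 10, 11, 14 and 15 and Lemma 12.

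## 6. Feedback Graphs

A feedback graph is a directed graph on $K\ge2$ actions. The outcome is a loss vector $y_t\in[0,1]^K$, and playing $a$ reveals the losses of its out-neighbors $N^{\rm out}(a)$. Following Alon et al. (2015), the graph is *observable* if every vertex has an incoming edge. It is *strongly observable* if every vertex has a self-loop or incoming edges from all other vertices.

In this game all pairs of actions are neighbors, and $N_{(a,b)}=\{a,b\}$. The gap $y(a)-y(b)$ is observable from $M$ exactly when the actions of $M$ together reveal both coordinates. Theorem 3 thus gives the following.

**Corollary 16** *Fix a feedback graph and let $V=0$. The minimax regret is:*

- *$\Theta(\sqrt D)$ for the complete graph with all self-loops;*
- *$\Theta(\sqrt D+\ln T)$ for every other strongly observable graph;*
- *$\Theta(D^{1/9}T^{5/9})$ for every other observable graph;*
- *$\Theta(T)$ otherwise.*

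These constants depend on the graph. For strongly observable graphs we can make the dependence explicit, by leaning on all observed gaps at once. The proof is in Appendix E.

**Theorem 17** *Consider a strongly observable graph with independence number $\alpha$, and a fixed loss sequence with $\sum_{t\ge2}\|y_t-y_{t-1}\|_\infty^2\le D_\infty$. Given $D_\infty\ge1$, an algorithm achieves expected regret*

$$O\Bigl(\sqrt{\alpha D_\infty\ln K\,\ln(KT)}+K^2\ln(KT)\Bigr).$$

For $K^4\le D_\infty\le T$ this is optimal up to logarithms. Indeed, the minimax regret over $n\ge K^3$ rounds is $\tilde\Theta(\sqrt{\alpha n})$ (Alon et al., 2015). One can take $n=\lfloor D_\infty\rfloor$ and set all later losses to zero. Up to logarithms, the leading term interpolates between the expert bound of Chiang et al. (2012), where $\alpha=1$, and the bandit bound of Zhang (2026), where $\alpha=K$.

## Appendix A. Proofs in Section 2

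We call a hyperplane of the form $\{\ell_c=\ell_{c'}\}$ a *wall*.

### A.1. Proof of Lemma 4

Fix $a\in\mathcal A$, and let $C'\supseteq C_a$ be the convex set of $y\in\mathcal Y$ with $g_{(a,b)}(y)\le0$ for every neighbor $b$. We claim that $C'=C_a$.

Otherwise, the open set $\operatorname{int}C'\setminus C_a$ is nonempty. Choose a segment from $\operatorname{int}C_a$ to this set that starts on no wall and avoids all intersections of distinct walls. Its last point in $C_a$ lies in $\operatorname{int}C'$ and on exactly one wall. This wall splits a small ball around the point into two open halves, and on each half the set of optimal actions is constant. On one half $a$ is optimal. On the other, some $b\in\mathcal A$ is optimal and $a$ is not. Then $b$ is a neighbor of $a$, and $g_{(a,b)}>0$ somewhere in $C'$, a contradiction.

Hence the maximum of $\ell_a-\ell_c$ over $\mathcal Y$, subject to the constraints $g_{(a,b)}\le0$, is at most $0$. An interior point of $C_a$ satisfies all these constraints strictly. Lagrange duality therefore gives the required multipliers. Let $\Lambda\ge1$ bound these finitely many numbers. ∎

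### A.2. Proof of Lemma 5

The wall $H=\{\ell_a=\ell_b\}$ has interior points of $\mathcal Y$ on both sides. So the relative interior of $C_a\cap C_b$ lies in $\operatorname{int}\mathcal Y$. Choose $y_0$ in this relative interior and on no other wall.

If $c$ is optimal at $y_0$, then $\ell_c-\ell_a$ vanishes on $H$, so $\ell_c=(1-\rho)\ell_a+\rho\ell_b$ for some $\rho$. Optimality of $a$ on $C_a$ gives $\rho\ge0$, and optimality of $b$ on $C_b$ gives $\rho\le1$. Thus $\tilde\ell_c(y_0)>0$ for all $c\notin N_e$. For $c\in N_e$ we have $\tilde\ell_c=\sigma_cg_e/2$, with $\sigma_c=1-2\rho$.

Since $g_e$ is not observable from $M$, its gradient is not orthogonal to $\bigcap_{c\in M}\ker S_c$. Take $v$ in this subspace with $\kappa=\langle\nabla g_e,v\rangle/2>0$. All the claims hold once $v$ is scaled down enough. ∎

### A.3. Proof of Proposition 6

Let $\mathcal B(x,q)=\mathcal R(x)-\mathcal R(q)-\mathcal R'(q)(x-q)$. First-order optimality of $q$ gives

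$$\Phi(X+z)-\Phi(X)-\langle q,z\rangle\le\sum_i\sup_{x>0}\bigl((x-q_i)z_i-\mathcal B(x,q_i)\bigr).$$

For $x\le2q_i$ we have $\mathcal R''(x)\ge1/h(x)\ge1/(4h(q_i))$. The $i$th expression is concave in $x$, and its derivative at $2q_i$ is at most $z_i-q_i/(4h(q_i))\le0$. We may therefore restrict to $x\le2q_i$. There the expression is at most

$$(x-q_i)z_i-\frac{(x-q_i)^2}{8h(q_i)}\le2h(q_i)z_i^2.\qquad∎$$

## Appendix B. Proofs in Section 3

### B.1. Proof of Lemma 8

By (3), $w_e\le\tau/(32\Lambda B)$. Together with $|\hat g_1-\hat g_2|\le2B$, this gives the first claim.

Let $D_j$ and $V_j$ be the parts of the deviation and variance that fall inside block $j$. If $t_1$ and $t_2$ are uniform in its two halves, then independence of the outcomes and the Cauchy–Schwarz inequality give

$$\mathbb E\|y_{t_1}-y_{t_2}\|^2\le2\tau D_j+V_j/\tau.$$

For a selected pair $e$, Cauchy–Schwarz also gives

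$$(\hat g_1-\hat g_2)^2\le B\sum_{c\in M_e}\|S_c^\top u_{e,c}\|\,\|y_{t_1(c)}-y_{t_2(c)}\|^2.$$

The right side has conditional mean at most $B^2(2\tau D_j+V_j/\tau)$. The pair $e$ is selected with probability $\pi_e\gamma_e$. Since $\sum_e\pi_e\le K$ and $\gamma_ew_e=\tau^2h(q_e)/\gamma_e$, summing over pairs and blocks proves the lemma. ∎

### B.2. Proof of Lemma 9

Run Algorithm 1 afresh with the guesses $R=\min\{2^kR_0,R_1\}$, for $k=0,1,\dots$. End a run with $R<R_1$ after the first block at which its sum of the $W_j$ exceeds $R$. Never end the run with $R=R_1$.

Condition on the history at the start of a run. The remaining outcomes are independent of this history, so Lemma 7 applies. If $R<R_1$, the run has $\sum_jW_j\le R+B\tau/4=O(R)$. If $R=R_1$, this sum has mean $O(R_*^2/R_1)=O(R_1)$. An incomplete block costs at most $2\tau$. Hence every run that starts has conditional expected regret $O(R)$.

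The runs with guess at most $2R_*$ contribute $O(R_*)$ in total. Any other run follows one with guess $R>R_*$. By Markov's inequality it starts with probability $O(R_*^2/R^2)$, so it contributes $O(R_*^2/R)$. These contributions form a geometric series with sum $O(R_*)$. ∎

## Appendix C. Proof of Lemma 12 in Section 4

Here and in Appendix D, the outcomes are $y_t=y_0+\xi_tv$ as in Lemma 5. We use the centered losses $\tilde\ell_c$, which leaves the regret unchanged. We will need the inequality

$$\epsilon\ln\frac{1+\epsilon}{1-\epsilon}\le3\epsilon^2\qquad(0<\epsilon\le1/2). \tag{7}$$

**The square-root bound.** A nontrivial game has a pair of neighbors, by the claim in Appendix A.1. Apply Lemma 5 with $M=\emptyset$, and set $\sigma_c=0$ for $c\notin N_e$. Let $n=\lfloor\max\{D,V\}\rfloor$ and $\epsilon=1/\sqrt{6n}$.

Draw a uniform sign $\omega$. Given $\omega$, let $\xi_1,\dots,\xi_n$ be independent signs with mean $\omega\epsilon$, and let $\xi_t=0$ afterwards. Compare with $b$ if $\omega=1$ and with $a$ otherwise. Given $\omega$, the regret is at least

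$$\kappa\epsilon\,\mathbb E_\omega\sum_{t\le n}(1+\omega\sigma_{a_t}).$$

By (7), the two laws of the sequence have relative entropy at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. The regret averaged over $\omega$ is therefore at least $\kappa\epsilon n/2=\Omega(\sqrt n)$.

If $n\le D$, every realization is a fixed sequence of deviation at most $D$. If $n\le V$, then given $\omega$ the environment has deviation at most $1$ and variance at most $V$. In either case, some admissible environment has this regret.

**The logarithmic bound.** Choose $e=(a,b)$ such that $g_e$ is not observable from the set $M$ of duplicates of $a$, and apply Lemma 5. At $\xi=-1$, every action outside $M$ is worse than $a$ by a positive constant.

Consider the $\Omega(\ln T)$ disjoint intervals $(n,4n]$, where $n$ is a power of $4$ in $[\sqrt T,T/4]$. Suppose that on the constant sequence $\xi_t=-1$, the player leaves $M$ in each interval with probability at least $1/2$. Then its regret is $\Omega(\ln T)$.

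Otherwise, choose an interval where this fails. Set $\xi_t=-1$ before it, $\xi_t=1$ in it, and $\xi_t=0$ after it. This sequence has deviation at most $5\|v\|^2<1$. Actions in $M$ do not see the change, so with probability at least $1/2$ the player stays in $M$ throughout the interval. Its expected centered loss is thus nonnegative on the interval, and at least $-\kappa n$ in total. Action $b$ has total $-2\kappa n$. The regret is at least $\kappa n\ge\kappa\sqrt T$. ∎

## Appendix D. Proof of Theorem 15 in Section 5

If the game is not globally observable, apply Lemma 5 to a suitable pair with $M=[K]$. The constant sequences $\xi_t=1$ and $\xi_t=-1$ give identical feedback. Averaged over the two, the player's centered loss is nonnegative, while the best action has loss $-\kappa T$. This proves the second claim.

For the first claim, choose $e=(a,b)$ such that $g_e$ is not observable from $M=N_e$, and apply Lemma 5. We follow the hidden-sign argument of Cesa-Bianchi et al. (2006), but must also account for what the player gains after seeing a spike.

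Take $J$ consecutive blocks of equal length, and a profile $\psi_i\in[0,1]$ over the rounds of a block, with $\sum_i\psi_i=L>0$. Let $0<r\le\min\{1,1/L\}$ and $0<\epsilon\le1/2$. Draw a uniform sign $\omega$, and then independent $\zeta_1,\dots,\zeta_J\in\{-1,0,1\}$ with

$$\Pr[\zeta_j=\pm1\mid\omega]=\frac r2(1\pm\omega\epsilon).$$

In the $i$th round of block $j$, let $\xi_t=\zeta_j\psi_i$. After the last block, let $\xi_t=0$. Compare with $b$ if $\omega=1$ and with $a$ otherwise.

**Lemma 18** *In this environment, every player has expected regret at least*

$$\frac\kappa{12}\min\Bigl\{\frac1{r\epsilon^2},\ \epsilon rLJ\Bigr\}.$$

**Proof** We may assume that the player is deterministic. Say that it *opens* a block if it plays outside $N_e$ there. Until it does so, its feedback in the block does not depend on $\zeta_j$. Hence the values $\zeta_i$ of earlier opened blocks determine whether block $j$ is opened. They also determine all plays in block $j$ if it is not opened.

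Let $N$ be the number of opened blocks. Put $f_j=0$ for an opened block. For an unopened block with plays $c_1,c_2,\dots$, put $f_j=L^{-1}\sum_i\psi_i\sigma_{c_i}\in[-1,1]$. Given $\omega$ and the past, the expected centered loss in a block is:

- $-\kappa\epsilon rL$ for the comparator;
- $\kappa\epsilon rL\,\omega f_j$ for the player, if the block is not opened;
- at least $2\kappa-\kappa rL\ge\kappa$ for the player, if it is opened.

With $F=\sum_jf_j\in[-J,J]$, the regret given $\omega$ is therefore at least

$$\kappa\,\mathbb E_\omega\bigl[N+\epsilon rL(J+\omega F)\bigr].$$

If $\mathbb E_{+}N\ge1/(6r\epsilon^2)$, the lemma follows. Otherwise, consider the record of the values in opened blocks. By the chain rule and (7), its laws under the two signs have relative entropy at most $3r\epsilon^2\,\mathbb E_+N\le1/2$. Their total variation distance is thus at most $1/2$. Since $F$ is a function of the record, $\mathbb E[\omega F]\ge-J/2$. The regret is then at least $\kappa\epsilon rLJ/2$. ∎

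**The deviation term.** Let $L=\lceil(T/D)^{1/3}\rceil$. Use blocks of length $2L$ with the triangular profile $\psi_i=\min\{i,2L-i\}/L$, whose sum is $L$. Take

$$J=\Bigl\lfloor\frac T{2L}\Bigr\rfloor,\qquad r=\frac1L,\qquad\epsilon=\frac12\Bigl(\frac{L^2}T\Bigr)^{1/3}.$$

Lemma 18 gives expected regret $\Omega(T^{2/3}L^{-1/3})=\Omega(D^{1/9}T^{5/9})$.

A block with $\zeta_j\ne0$ adds at most $2\|v\|^2/L\le1/L$ to the deviation. If there are at most $T/L^2$ such blocks, the deviation is at most $T/L^3\le D$. Their number is binomial with mean at most $T/(2L^2)$. By a Chernoff bound, it exceeds $T/L^2$ with probability at most $\exp(-\Omega(T^{1/3}))$. Such realizations contribute $o(1)$ to the expected regret. Hence some fixed sequence of deviation at most $D$ forces regret $\Omega(D^{1/9}T^{5/9})$.

**The variance term.** If $V<\sqrt T$, then $(VT)^{1/3}<\sqrt T$, and the preceding bound suffices. Otherwise, use blocks of length one, with

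$$L=1,\qquad J=T,\qquad r=\frac VT,\qquad\epsilon=\frac12\Bigl(\frac T{V^2}\Bigr)^{1/3}.$$

Given $\omega$, the outcomes are independent and identically distributed, with total variance at most $V$. Lemma 18 gives regret $\Omega((VT)^{1/3})$. ∎

## Appendix E. Proof of Theorem 17 in Section 6

Let $\Omega$ be the set of distributions on $[K]$ whose entries are all at least $1/(KT)$. Define $\Phi$ as in Proposition 6, with $\nu=144K$. Start with $X=0\in\mathbb R^K$, and use blocks made of two halves of three rounds each.

**The algorithm.** At the start of a block, let $q\in\Omega$ attain $\Phi(X)$, and draw $a,b\sim q$ independently. Each half consists, in a fresh uniformly random order, of a round playing $a$, a round playing $b$ and a spare round.

Let $I$ be the set of $i\ne a$ such that both $a$ and $i$ lie in $N^{\rm out}(a)\cup N^{\rm out}(b)$. For $i\ne a$, let $\gamma_i=\Pr_b[i\in I\mid a]$ and $w_i=9h(q_i)/\gamma_i^2$. By strong observability, $b=i$ implies $i\in I$. Hence $\gamma_i\ge q_i$.

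Read each revealed coordinate in the $a$-round if possible, and in the $b$-round otherwise. For $i\in I$, the two halves give estimates $\hat g_{1,i},\hat g_{2,i}\in[-1,1]$ of the averages of $y_t(a)-y_t(i)$ over the respective halves. Given $a$ and $b$, these estimates are unbiased and the halves are independent.

In the first spare round, play $a$. In the second, play each $i\in I$ with probability

$$\theta_i=\frac{q_i}{2K\gamma_i}+8w_i\hat g_{1,i},$$

and play $a$ otherwise. Since $8w_i\le72q_i^2/(\nu\gamma_i^2)\le q_i/(2K\gamma_i)$, we have $0\le\theta_i\le1/K$.

Finally, add $z$ to $X$, where $z_i=3(\hat g_{1,i}+\hat g_{2,i})/\gamma_i$ for $i\in I$ and $z_i=0$ otherwise. We have $|z_i|h(q_i)\le6q_i/\nu$, so Proposition 6 applies.

**The regret.** Given the past,

$$\mathbb Ez_i=\sum_{t\in\text{block}}\bigl(\langle q,y_t\rangle-y_t(i)\bigr).$$

Thus $\mathbb E\langle q,z\rangle=0$, and the final value of $\mathbb EX_c$ is the regret against $c$ of always sampling from $q$. Use the point of $\Omega$ that mixes action $c$ with the uniform distribution, with weight $1/T$ on the latter. As in (5) and (6), since $\Phi(0)\le(\ln K)/\eta$,

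$$\mathbb EX_c\le\frac{\ln K}\eta+\nu K\ln(KT)+2+2\,\mathbb E\sum_{\text{blocks}}\sum_{i\in I}w_i(\hat g_{1,i}+\hat g_{2,i})^2.$$

Both $a$ and $b$ have law $q$, so only the second spare round changes the expected loss. The first term of $\theta_i$ has no effect on average, because $\sum_{a,i}q_aq_i(y(a)-y(i))=0$ for every $y$. The second term lowers the expected loss by $8\,\mathbb E\sum_{i\in I}w_i\hat g_{1,i}\hat g_{2,i}$. By (1), the regret is at most

$$\frac{\ln K}\eta+\nu K\ln(KT)+O(1)+2\,\mathbb E\sum_{\text{blocks}}\sum_{i\in I}w_i(\hat g_{1,i}-\hat g_{2,i})^2. \tag{8}$$

If a block has max-norm deviation $D_j$, then $(\hat g_{1,i}-\hat g_{2,i})^2\le20D_j$. Given the past and $a$, the block therefore contributes at most $360\,\eta D_j\sum_{i\ne a}q_i/\gamma_i$ to (8).

**The graph sum.** By strong observability, the loss of $a$ is revealed whenever $b\ne a$. So each $i\in N^{\rm out}(a)\setminus\{a\}$ has $\gamma_i\ge1-q_a$, and these vertices contribute at most $1$ to $\sum_{i\ne a}q_i/\gamma_i$.

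Every other $i\ne a$ has a self-loop, and all its in-neighbors differ from $a$. Hence $\gamma_i\ge q_i+\sum_{k\ne i,\,k\to i}q_k$. Alon et al. (2015, Lemma 5) show that for any directed graph with independence number $\alpha$, and any distribution with entries at least $\epsilon\in(0,1/2)$,

$$\sum_i\frac{q_i}{q_i+\sum_{k\ne i,\,k\to i}q_k}\le4\alpha\ln\frac{4K}{\alpha\epsilon}.$$

With $\epsilon=1/(KT)$, the last term of (8) is $O(\eta\alpha D_\infty\ln(KT))$. Choosing $\eta=\sqrt{\ln K/(\alpha D_\infty\ln(KT))}$ completes the proof. ∎
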